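# The source coding game with a cheating switcher: memory, lookahead and blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palaiyanur, Chang and Sahai found the rate-distortion function of a source assembled from memoryless subsources by a 'cheating' switcher, who sees their realizations in advance. They asked what happens when the subsources have memory. This paper answers the question for finite alphabets and all distortion levels above the minimum. If the subsources and the switcher's observations are jointly stationary and ergodic, then for any amount of lookahead the rate-distortion function is the largest one among the stationary processes that the switcher can produce. An operational version holds without ergodicity.

The remaining results assume noiseless observations. For subsources driven by an irreducible aperiodic Markov chain with $K$ states, lookahead $L$ comes within $(\ln K)/L$ nats of full lookahead. The order $1/L$ cannot be improved uniformly over such sources and distortion levels, and in an example no finite lookahead is enough. For the same class with full lookahead, the best length-$n$ codebook has log-size $nR(D)+O(\sqrt{n\ln n})$. For memoryless subsources with full lookahead and $R(D)>0$, the exact $\sqrt n$ term is found, and it can be positive.

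## I. Introduction

Shannon [1] showed that an IID source with distribution $p$ can be described within distortion $D$ at rate $R_p(D)$, and at no lower rate. If $p$ is only known to lie in a finite set $G$, the rate is $\max_{p\in G}R_p(D)$, by a result of Sakrison [2]. Berger [3] let an adversary, the switcher, move among $m$ memoryless subsources without seeing their current letters. The maximum then extends over the convex hull of $G$.

Palaiyanur, Chang and Sahai [4] let the switcher see all the letters first. With $V_t$ the set of letters on offer at time $t$, their theorem reads

$$R(D)=\max_{p\in\mathcal C_1}R_p(D),\qquad \mathcal C_1=\{p:\ p(A)\ge \mathbb P(V_1\subseteq A)\ \text{ for all }A\subseteq\mathcal X\}.\tag{1}$$

The strongest earlier result we know for this game is their journal paper [5]. It allows subsources that are correlated with each other, and noisy observations. It also shows that seeing the future is worth no more rate than seeing the present. All of this assumes independence over time.

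Subsources with memory are posed as a problem in [4], where work on the non-cheating case is attributed to Dobrushin. It is also suggested there that a cheating switcher might turn sources with memory into a memoryless one.

Our main result gives, for jointly stationary ergodic subsources,

$$R(D)=\max\big\{R_\mu(D):\ \mu\text{ stationary},\ \mu_k\in\mathcal C_k\text{ for all }k\big\},\tag{2}$$

where $\mu_k$ is the law of $k$ consecutive letters and

$$\mathcal C_k=\{P:\ P(A)\ge\mathbb P(V_1\times\dots\times V_k\subseteq A)\ \text{ for all }A\subseteq\mathcal X^k\}.\tag{3}$$

We also treat limited lookahead, noisy observations and nonergodic subsources. For noiseless observations, we approximate (2) by finite optimization problems with an explicit error, and we show that the future does help the switcher once there is memory. Finally, we bound the cost of finite blocklength for finite-state subsources, and sharpen (1) itself to second order.

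Sections II and III give the notation and the rules of the game. Section IV states the results and Section V presents two examples. Section VI contains the proofs, and Section VII concludes.

## II. Definitions

The source alphabet $\mathcal X$ and the reproduction alphabet $\mathcal Y$ are finite, and $d:\mathcal X\times\mathcal Y\to[0,d^*]$. Put $d_0(x)=\min_y d(x,y)$. For strings of length $k$ and a codebook $B\subseteq\mathcal Y^k$, let

$$d_k(x,y)=\frac1k\sum_{t=1}^k d(x_t,y_t),\qquad d_k(x;B)=\min_{y\in B}d_k(x,y).$$

Logarithms are natural, $h$ is the binary entropy function, and $\bar H$ is entropy rate.

For a law $P$ on $\mathcal X^k$, let

$$R_P(D)=\frac1k\min\{I(X^k;Y^k):\ X^k\sim P,\ E\,d_k(X^k,Y^k)\le D\},$$

and let $D_P(r)$ be the corresponding distortion-rate function. For a law $Q$ on $\mathcal Y^k$ and $\lambda\ge0$, define

$$j_{Q,\lambda}(x)=-\ln\sum_yQ(y)e^{-\lambda k d_k(x,y)},\qquad \varphi_P(\lambda)=\frac1k\min_QE_P\,j_{Q,\lambda}.$$

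The function $j_{Q,\lambda}(x)$ is continuous and convex in $Q$, and lies in $[0,\lambda kd^*]$. Standard Lagrange duality [6] gives $\varphi_P(\lambda)=\min_{D'}[R_P(D')+\lambda D']$ and

$$R_P(D)=\max_{\lambda\ge0}[\varphi_P(\lambda)-\lambda D],\qquad D_P(r)=\sup_{\lambda>0}\frac{\varphi_P(\lambda)-r}{\lambda}.\tag{4}$$

Here $D$ exceeds the least distortion feasible for $P$, and $r>0$.

For a stationary law $\mu$ on $\mathcal X^{\mathbb Z}$ and $D>E_\mu d_0(X_1)$, Shannon's function is $R_\mu(D)=\inf_kR_{\mu_k}(D)$. Its inverse is $D_\mu(r)=\inf\{D:R_\mu(D)\le r\}$. The operational function is

$$\rho_\mu(D)=\inf\Big\{\tfrac1k\ln|B|:\ k\ge1,\ B\subseteq\mathcal Y^k,\ E_\mu d_k(X^k;B)<D\Big\}.$$

We have $R_\mu\le\rho_\mu\le\ln|\mathcal Y|$. Both functions are convex in $D$, and hence continuous. For $\rho_\mu$, convexity follows by concatenating codebooks.

We use the following theorem of Gray and Davisson [7]. If $\mu=\int\nu\,\eta(d\nu)$ is a mixture of stationary ergodic laws and $r>0$, then

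$$\inf_k\ \min_{|B|\le e^{kr}}E_\mu d_k(X^k;B)=\int D_\nu(r)\,\eta(d\nu).\tag{5}$$

## III. The Source Coding Game with Memory

At time $t$ the subsources emit $Z_t=(Z_{1,t},\dots,Z_{m,t})\in\mathcal X^m$, together with an observation $T_t$ from a finite set. The process $\omega=(Z_t,T_t)_{t\in\mathbb Z}$ is stationary, with known law $\mathbb P$. The observations are *clean* if $T_t=Z_t$.

A switcher with lookahead $L\in\{0,1,\dots,\infty\}$ has at time $t$ the information

$$\mathcal G_t=\sigma(Z_i,\ i<t;\ \ T_i,\ i<t+L).$$

In particular, it may have watched the subsources before time 1. It picks $S_t\in\{1,\dots,m\}$, possibly at random, and outputs $X_t=Z_{S_t,t}$. Formally, a strategy is a joint law of $(\omega,S_1,\dots,S_n)$ such that $\omega\sim\mathbb P$ and

$$(S_i)_{i\le t}\text{ is conditionally independent of }\omega\text{ given }\mathcal G_t,\quad\text{for every }t.\tag{6}$$

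Let $M^{(L)}(n,D)$ be the least size of a codebook $B\subseteq\mathcal Y^n$ with $E\,d_n(X^n;B)\le D$ for every strategy. Define

$$R^{(L)}(D)=\lim_{n\to\infty}\frac1n\ln M^{(L)}(n,D).$$

With clean observations and $L=\infty$, every conditional law of $S^n$ given $Z^n$ is allowed, so the rules are those of [4].

Let $\mathcal J$ be the set of stationary laws of $(\omega,(S_t)_{t\in\mathbb Z})$ that satisfy $\omega\sim\mathbb P$ and (6). Let $\mathcal C^{(L)}$ be the set of resulting laws of $(X_t)$, and put

$$D_{\min}=\sup_{\mu\in\mathcal C^{(L)}}E_\mu d_0(X_1).$$

No codebook achieves a distortion below $D_{\min}$. **Throughout, $D>D_{\min}$.**

Write $V_t=\{Z_{1,t},\dots,Z_{m,t}\}$ and $\mathbf V^k=V_1\times\dots\times V_k$. For clean observations and $L\ge1$, we have $D_{\min}=E\max_{x\in V_1}d_0(x)$. Artstein's theorem [8] says that $P\in\mathcal C_k$ if and only if $X^k\sim P$ can be coupled with $\mathbf V^k$ so that $X^k\in\mathbf V^k$ almost surely. See also [4, Lemma 3].

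We call the subsources *$K$-state* if $Z_t$ is a fixed function of $\Theta_t$, where $(\Theta_t)$ is a stationary, irreducible, aperiodic Markov chain with $K$ states.

## IV. Main Results

**Theorem 1.** *Let $\omega$ be stationary and $0\le L\le\infty$. The limit $R^{(L)}(D)$ exists, $\ln M^{(L)}(n,D)\ge nR^{(L)}(D)$ for every $n$, and*

$$R^{(L)}(D)=\max_{\mu\in\mathcal C^{(L)}}\rho_\mu(D).$$

*If $\omega$ is ergodic, then*

$$R^{(L)}(D)=\max_{\mu\in\mathcal C^{(L)}}R_\mu(D),$$

*and an ergodic $\mu$ attains the maximum. For clean observations, $\mathcal C^{(\infty)}$ consists of the stationary $\mu$ with $\mu_k\in\mathcal C_k$ for all $k$.*

When $\omega$ is IID, the marginal $\mu_1$ of any $\mu\in\mathcal C^{(L)}$ can be produced by a memoryless rule, and $R_\mu\le R_{\mu_1}$. Theorem 1 therefore contains (1) and Theorems 3.1 and 4.1 of [5].

With memory, even $m=1$ includes the rate-distortion problem for an arbitrary ergodic source, for which no single-letter formula is known. The next result gives finite approximations. Define

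$$\widetilde R_k(D)=\sup_{P\in\mathcal C_k}R_P(D),\qquad \Phi_k(\lambda)=\frac1k\min_QE\max_{x\in\mathbf V^k}j_{Q,\lambda}(x),\qquad \Delta_k=\frac{H(\mathbf V^k)}k-\bar H(V).$$

**Theorem 2.** *For stationary ergodic subsources, clean observations and every $k\ge1$,*

$$\widetilde R_k(D)-\Delta_k\le R^{(k)}(D)\le R^{(\infty)}(D)\le\widetilde R_k(D)=\sup_{\lambda\ge0}[\Phi_k(\lambda)-\lambda D].\tag{7}$$

*Here $\Delta_k\to0$, and $\Delta_k\le(\ln K)/k$ for $K$-state subsources.*

Each $\Phi_k(\lambda)$ is the value of a finite convex program. The single number $\Delta_k$ bounds both the approximation error and the value of looking more than $k$ steps ahead.

For $m=1$, (7) is the bound of Wyner and Ziv [9]. The idea of fixing the slope $\lambda$ to deal with the nonconcavity of $R_p(D)$ in $p$ has been used for maximization over divergence balls in [10], [11].

**Theorem 3.** *For $K$-state subsources and clean observations, there is a constant $c$, depending on the subsources, $d$ and $D$, such that for all large $n$*

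$$0\le\ln M^{(\infty)}(n,D)-nR^{(\infty)}(D)\le c\sqrt{n\ln n}.$$

In the memoryless setting of [4], the $\sqrt n$ term can be found exactly. Let $\beta$ be the law of $V_1$, with support $\mathcal S$. Let $\Lambda$ be the set of $\lambda\ge0$ that maximize $\Phi_1(\lambda)-\lambda D$. If $Q_\lambda$ attains $\Phi_1(\lambda)$, put

$$g_\lambda(V)=\max_{x\in V}j_{Q_\lambda,\lambda}(x),\qquad V\in\mathcal S.$$

We will see that this does not depend on the choice of $Q_\lambda$. Let $\xi$ be a centered Gaussian vector in $\mathbb R^{\mathcal S}$ with covariance $\operatorname{diag}(\beta)-\beta\beta^{\mathsf T}$.

**Theorem 4.** *Suppose that $(Z_t)$ is IID, the observations are clean, and $\widetilde R_1(D)>0$. Then*

$$\ln M^{(\infty)}(n,D)=n\widetilde R_1(D)+a^*\sqrt n+o(\sqrt n),$$

*where $a^*$ is the unique zero of*

$$\Gamma(a)=E\max_{\lambda\in\Lambda}\frac{\langle\xi,g_\lambda\rangle-a}{\lambda}.$$

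*Moreover $a^*\ge0$, with equality if and only if the functions $g_\lambda/\lambda$, $\lambda\in\Lambda$, differ from one another by constants.*

## V. Two Examples

### A. Every step of lookahead helps

Take $\mathcal X=\mathcal Y=\{0,1,2,3\}$, Hamming distortion and clean observations. Call 0 and 1 *bits*, and call 2 and 3 *marks*. Fix $0<\epsilon\le1/9$, and let $(U_t)$ be IID with law

$$p=\Big(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\frac\epsilon2,\frac\epsilon2\Big).$$

A bit that directly follows a mark is a *head*. The first mark after a head is its *closing mark*.

There are two independent subsources. The first always emits 0. The second emits $U$, except that each head with closing mark 3 is set to 1. Thus the switcher can keep a letter of the second subsource or erase it to 0.

These subsources are 6-state. As the state, take the current letter of the second subsource together with the first mark at or after the current time.

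Let $u\in(1/2,2/3)$ solve $u^3=(2-u)(1-u)^2$, and put

$$\kappa=\ln2-\tfrac12\big[h(u/2)+h(u)\big].$$

Numerically, $u\approx0.603$ and $\kappa\approx0.051$.

**Theorem 5.** *In this example, a switcher with full lookahead can produce the IID source $p$. For $1\le L<\infty$ and $0<D<3\epsilon/2$,*

$$R^{(L)}(D)<R^{(\infty)}(D)=H(p)-h(D)-D\ln3.\tag{8}$$

*Furthermore,*

$$\lim_{D\downarrow0}R^{(L)}(D)=H(p)-\kappa\,\epsilon(1-\epsilon)^L.\tag{9}$$

The switcher can therefore remove memory, as suggested in [4]. Here doing so is optimal, and no finite lookahead achieves the same rate.

Now take $L\ge9$ and $\epsilon=1/L$. Since $(1-1/L)^L>1/3$, the gap $R^{(\infty)}(D)-R^{(L)}(D)$ exceeds $1/(60L)$ for small $D$. By Theorem 2 it never exceeds $(\ln6)/L$. So the largest gap, over 6-state subsources and distortion levels, has order exactly $1/L$.

### B. A positive $\sqrt n$ term

Take $\mathcal X=\{0,1,e\}$ and $\mathcal Y=\{0,1\}$, with Hamming distortion on bits and $d(e,\cdot)=1/4$. Two independent IID subsources have laws $(\frac12,\frac12,0)$ and $(\frac14,\frac14,\frac12)$. Then $D_{\min}=1/8$.

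By symmetry and convexity, the uniform $Q$ attains $\Phi_1(\lambda)$. With $f(\lambda)=\ln2-\ln(1+e^{-\lambda})$, this gives

$$\Phi_1(\lambda)=\max\big\{f(\lambda),\ \tfrac12f(\lambda)+\tfrac\lambda8\big\}.$$

Hence, for $1/8<D\le1/4$,

$$\widetilde R_1(D)=\max\big\{\ln2-h(D),\ \tfrac12[\ln2-h(2D-\tfrac14)]\big\}.$$

The second expression is larger near $D=1/8$ and the first is larger at $D=1/4$, so they cross in between.

At a crossing, $\Lambda=\{\lambda_1,\lambda_2\}$, where $\lambda_i$ is the unique optimal slope of the $i$th branch. These slopes are distinct because $2D-\frac14\ne D$. Each branch of $\Phi_1$ is therefore strictly the larger one at its own slope, so $f(\lambda_1)>\lambda_1/4$ and $f(\lambda_2)<\lambda_2/4$.

It follows that $g_{\lambda_1}$ is constant, while $g_{\lambda_2}(V)$ depends on whether $e\in V$. Theorem 4 gives $a^*>0$. The switcher gains by counting the available $e$'s before deciding whether to use them.

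Thus the exponent $1/2$ in Theorem 3 cannot be lowered. For a single memoryless source, under regularity conditions, the excess is only of order $\ln n$ [12].

## VI. Proofs

### A. Achievability for the coder

Laws on sequence spaces carry the weak topology. Given a strategy of length $n$, set $S_t=1$ for $t\notin\{1,\dots,n\}$. Its *shift average* is the average of the laws of its shifts by $0,\dots,n-1$.

**Lemma 1.** *The set $\mathcal J$ is nonempty, convex and compact. For any strategies with lengths tending to infinity, a subsequence of their shift averages converges to a member of $\mathcal J$.*

*Proof.* This is the usual closedness argument for causal couplings. Condition (6) is equivalent to

$$E\big[\psi(S_i,\dots,S_t)\,\big(g(\omega)-E_{\mathbb P}[g\mid\mathcal G_t]\big)\big]=0\tag{10}$$

for all $i\le t$, all functions $\psi$, and all bounded measurable $g$.

The second factor is a fixed function of $\omega$, and it can be approximated in $L^1(\mathbb P)$ by continuous functions. Among laws with $\omega$-marginal $\mathbb P$, condition (10) is therefore closed as well as linear. The laws satisfying it form a compact convex set that is preserved by shifts.

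The stationary members of this set form $\mathcal J$, which includes the law with $S_t\equiv1$. The set also contains every extended strategy, and hence every shift average. A shift average differs from its own shift by at most $1/n$ in total variation, so limit points are stationary. ∎

Put $R^*=\sup_{\mu\in\mathcal C^{(L)}}\rho_\mu(D)$. For each codebook $B$, the set $\{\mu:E_\mu d_k(X^k;B)<D\}$ is open. So $\rho_\mu(D)$ is upper semicontinuous in $\mu$. Since $\mathcal C^{(L)}$ is compact, the supremum is attained.

The next proof takes a union of finitely many product codes, as in fixed-rate universal coding [13], [14].

**Lemma 2.** $\limsup_n\frac1n\ln M^{(L)}(n,D)\le R^*$.

*Proof.* Fix $r>R^*$. By compactness there are finitely many codebooks $B_i\subseteq\mathcal Y^{k_i}$, with $|B_i|\le e^{k_ir}$, such that

$$\min_iE_\mu d_{k_i}(X^{k_i};B_i)<D\quad\text{for every }\mu\in\mathcal C^{(L)}.\tag{11}$$

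For each $i$ and each offset in $\{0,\dots,k_i-1\}$, form a code of length $n$ as follows. Starting after the offset, concatenate as many words of $B_i$ as fit, and fill the other positions with a fixed letter. Let $B$ be the union of these codes. Then $|B|\le(\sum_ik_i)e^{nr}$.

Each window of length $k_i$ is used by exactly one offset. Averaging over offsets gives, for every $x$ and $i$,

$$n\,d_n(x;B)\le\sum_{t=1}^{n-k_i+1}d_{k_i}(x_t^{t+k_i-1};B_i)+2k_id^*.$$

So a strategy with shift average $\bar\pi$ has distortion at most $\min_iE_{\bar\pi}d_{k_i}(X^{k_i};B_i)+O(1/n)$.

If some strategy had distortion above $D$ for infinitely many $n$, Lemma 1 would give a member of $\mathcal J$ whose output violates (11). Hence $B$ meets the distortion constraint for all large $n$. ∎

### B. Achievability for the switcher

**Lemma 3.** *If $\omega$ is ergodic, every $\mu\in\mathcal C^{(L)}$ is a mixture of ergodic members of $\mathcal C^{(L)}$.*

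*Proof.* Let $\pi\in\mathcal J$, and let $A$ be an invariant event with $0<\pi(A)<1$. The law $\pi(\cdot\mid A)$ is stationary. Its $\omega$-marginal is stationary and absolutely continuous with respect to the ergodic law $\mathbb P$, so it equals $\mathbb P$.

For every $t$, an invariant event agrees almost surely with an event determined by $(Z_i,T_i,S_i)_{i<t}$. Thus $\mathbf 1_A$ is almost surely measurable with respect to $\mathcal G_t\vee\sigma(S_i,i\le t)$. By (6), equation (10) remains true when the factor $\mathbf 1_A$ is inserted.

Hence $\pi(\cdot\mid A)\in\mathcal J$, and likewise $\pi(\cdot\mid A^c)\in\mathcal J$. So all extreme points of $\mathcal J$ are ergodic, and so are their outputs. By Choquet's theorem, each point of the metrizable compact convex set $\mathcal J$ is a mixture of extreme points. ∎

*Proof of Theorem 1.* Any member of $\mathcal J$, restricted to times $1,\dots,n$, is a strategy. Therefore $\frac1n\ln M^{(L)}(n,D)\ge\rho_\mu(D')$ for all $\mu\in\mathcal C^{(L)}$ and $D'>D$. Letting $D'\downarrow D$ gives $\ln M^{(L)}(n,D)\ge nR^*$. With Lemma 2, this proves the first assertion.

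Now let $\omega$ be ergodic. Since $R_\nu\le\rho_\nu$, it suffices to find an ergodic $\nu\in\mathcal C^{(L)}$ with $R_\nu(D)\ge R^*$. If $R^*=0$, any ergodic member will do. Otherwise take $\mu\in\mathcal C^{(L)}$ with $\rho_\mu(D)=R^*$, and write $\mu=\int\nu\,\eta(d\nu)$ as in Lemma 3.

Suppose that every component has $R_\nu(D)<R^*$. Continuity of $R_\nu$ at $D$ gives $\lim_{r\uparrow R^*}D_\nu(r)<D$. By bounded convergence, $\int D_\nu(r)\,\eta(d\nu)<D$ for some $0<r<R^*$. Then (5) gives $\rho_\mu(D)\le r$, a contradiction.

Finally, take clean observations and $L=\infty$. Every output lies in $\mathbf V^k$, so $\mu\in\mathcal C^{(\infty)}$ implies $\mu_k\in\mathcal C_k$. Conversely, let $\mu$ be stationary with $\mu_n\in\mathcal C_n$ for all $n$. Artstein's theorem gives a strategy with output law $\mu_n$ for each $n$. The output laws of their shift averages converge to $\mu$, so $\mu\in\mathcal C^{(\infty)}$ by Lemma 1. ∎

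### C. Finite approximations

*Proof of Theorem 2.* For any function $F$ on $\mathcal X^k$, Artstein's theorem gives $\max_{P\in\mathcal C_k}E_PF=E\max_{x\in\mathbf V^k}F(x)$. The quantity $E_Pj_{Q,\lambda}$ is continuous, linear in $P$ and convex in $Q$. By the minimax theorem,

$$\max_{P\in\mathcal C_k}\varphi_P(\lambda)=\Phi_k(\lambda).\tag{12}$$

With (4), this is the equality in (7). The upper bound follows from Theorem 1 and $R_\mu\le R_{\mu_k}$. The middle inequality holds because more lookahead allows more strategies.

For the lower bound, fix $P\in\mathcal C_k$ and a random rule that selects from $\mathbf V^k$ a string with law $P$. Let $n=bk$. A switcher with lookahead $k$ can apply the rule to each of the $b$ blocks, using fresh randomness each time. Write $X_{(i)}$ and $\mathbf V_{(i)}$ for the $i$th blocks.

Compare the law of $(\mathbf V_{(1)},\dots,\mathbf V_{(b)})$ with the product of its marginals. Data processing for relative entropy gives

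$$bH(P)-H(X^n)\le bH(\mathbf V^k)-H(\mathbf V^n).$$

Let $B$ meet the distortion constraint, and let $Y^n$ be a nearest codeword. Then

$$\begin{aligned}\ln|B|&\ge H(X^n)-\sum_iH(X_{(i)}\mid Y_{(i)})\\&=\sum_iI(X_{(i)};Y_{(i)})-[bH(P)-H(X^n)]\\&\ge nR_P(D)-[bH(\mathbf V^k)-H(\mathbf V^n)],\end{aligned}$$

where the last step also uses convexity of $R_P$. Divide by $n$ and let $b\to\infty$ to get $R^{(k)}(D)\ge R_P(D)-\Delta_k$.

The definition of entropy rate gives $\Delta_k\to0$. The last bracket equals $\sum_{i=2}^bI(\mathbf V_{(i)};\mathbf V_{(1)},\dots,\mathbf V_{(i-1)})$. For $K$-state subsources each term is at most $\ln K$, because its two arguments are conditionally independent given the state at the block boundary. Hence $\Delta_k\le(\ln K)/k$. ∎

### D. Finite blocklength

The following lemma takes the place of type covering. It uses the familiar device of describing a word by its position in a random list; see, for example, [15].

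**Lemma 4.** *There is a constant $c_0$, depending only on the alphabet sizes, with the following property. For every law $Q$ on $\mathcal Y^k$ there is a function $\ell:\mathcal Y^k\to[0,c_0k]$ with $\sum_ye^{-\ell(y)}\le1$ such that, for all $x\in\mathcal X^k$ and $\lambda\ge0$,*

$$\min_y[\ell(y)+\lambda kd_k(x,y)]\le j_{Q,\lambda}(x)+c_0\ln(k+1).$$

*Proof.* For each $x$, the level sets of $d_k(x,\cdot)$ split $\mathcal Y^k$ into at most $N=(k+1)^{|\mathcal X||\mathcal Y|}$ shells. Put $\alpha=\ln(2N|\mathcal X|^k)>1$, and draw an IID list of words from $Q$.

A shell $A$ with $Q(A)>0$ is missed by the first $\lceil\alpha/Q(A)\rceil$ words with probability at most $e^{-\alpha}$. By the union bound, some list meets every such shell, for every $x$, by position $2\alpha/Q(A)$.

Rank the words of $\mathcal Y^k$ by first appearance in this list, placing absent words last. Set

$$\ell(y)=\ln\operatorname{rank}(y)+\ln(1+k\ln|\mathcal Y|).$$

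Then $\ell\le2k\ln|\mathcal Y|$, and the bound on harmonic sums gives $\sum_ye^{-\ell(y)}\le1$.

Given $x$ and $\lambda$, some shell $A$, with distortion $\delta$ say, has $Q(A)e^{-\lambda k\delta}\ge e^{-j_{Q,\lambda}(x)}/N$. Its first listed word $y$ satisfies

$$\ell(y)+\lambda k\delta\le j_{Q,\lambda}(x)+\ln(2\alpha N)+\ln(1+k\ln|\mathcal Y|).\qquad∎$$

*Proof of Theorem 3.* The lower bound is part of Theorem 1. For the upper bound, fix $D_{\min}<D_0<D_1<D$ and set

$$k=\lceil\sqrt{n\ln n}\rceil,\quad b=\lfloor n/k\rfloor,\quad n'=bk,\quad D'=D-\frac{4kd^*}{n'},\quad\bar\lambda=\frac{c_0}{D_1-D_0}.$$

For large $n$, $D'\ge D_1$. Consider the grid of multiples of $1/n$ in $[0,\bar\lambda]$. For each grid point choose $Q_\lambda$ attaining $\Phi_k(\lambda)$, and let $\bar Q$ be the uniform mixture of these $O(n)$ laws. Then $j_{\bar Q,\lambda}\le j_{Q_\lambda,\lambda}+O(\ln n)$. Take $\ell$ from Lemma 4 applied to $\bar Q$.

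*An event outside the switcher's control.* Define

$$F_\lambda=\sum_{i=1}^b\max_{x\in\mathbf V_{(i)}}j_{Q_\lambda,\lambda}(x),\qquad F_*=\sum_{t=1}^{n'}\max_{x\in V_t}d_0(x).$$

Their means are $n'\Phi_k(\lambda)$ and $n'D_{\min}$. Changing one letter of $x$ changes $j_{Q,\lambda}(x)$ by at most $\lambda d^*$. Since $\mathbf V_{(i)}$ is a product set, changing one state $\Theta_t$ changes $F_\lambda$ by at most $\bar\lambda d^*$. It changes $F_*$ by at most $d^*$.

Two copies of the chain, started in any two states, can be coupled so that the expected number of times they differ is bounded. The Doob martingales of $F_\lambda$ and $F_*$ therefore have increments bounded by a constant. By Azuma's inequality and a union bound, with probability at least $1-1/n$,

$$F_*\le n'D_0\quad\text{and}\quad F_\lambda\le n'\Phi_k(\lambda)+O(\sqrt{n\ln n})\ \text{ at every grid point}.\tag{13}$$

*Covering every possible output.* Assume (13), and take any $x\in\mathbf V^{n'}$. Put

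$$\Psi(\lambda)=\sum_{i=1}^b\min_y[\ell(y)+\lambda kd_k(x_{(i)},y)].$$

We claim that

$$\Psi(\lambda)\le\tau+\lambda n'D'\quad\text{for all }\lambda\ge0,\tag{14}$$

for a nonrandom $\tau=n'\widetilde R_k(D')+O(\sqrt{n\ln n})$ with $\tau\ge0$.

At grid points this follows from Lemma 4, (13), the bound $\Phi_k(\lambda)\le\widetilde R_k(D')+\lambda D'$, and $b\ln n=O(\sqrt{n\ln n})$. Between grid points $\Psi$ grows by at most $d^*$. For $\lambda>\bar\lambda$, choosing words of least distortion gives $\Psi(\lambda)\le c_0n'+\lambda n'D_0\le\lambda n'D_1$. This proves (14).

Let $A\subset\mathbb R^2$ be the Minkowski sum of the $b$ sets $\{(\ell(y),kd_k(x_{(i)},y)):y\in\mathcal Y^k\}$. Then $\Psi(\lambda)=\min_{v\in A}(v_1+\lambda v_2)$. By (14) and the separating hyperplane theorem, the convex hull of $A$ contains a point with $v_1\le\tau$ and $v_2\le n'D'$.

By the Shapley–Folkman lemma [16], this point is a sum of points from the convex hulls of the $b$ sets, all but at most two of which lie in the sets themselves. Replacing those two by arbitrary members gives words $y_1,\dots,y_b$ with

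$$\sum_i\ell(y_i)\le\tau+2c_0k,\qquad\sum_ikd_k(x_{(i)},y_i)\le n'D'+2kd^*.$$

*The codebook.* Let $B$ consist of all concatenations with $\sum_i\ell(y_i)\le\tau+2c_0k$, padded to length $n$ with a fixed letter. Since $\sum_ye^{-\ell(y)}\le1$, we have $\ln|B|\le\tau+2c_0k$. Allowing for the padding and for the failure of (13), every strategy satisfies

$$nE\,d_n(X^n;B)\le n'D'+2kd^*+kd^*+d^*\le nD.$$

By Theorem 1, $R^{(\infty)}$ is convex, and so it is Lipschitz near $D$. Theorem 2 now gives

$$\widetilde R_k(D')\le R^{(\infty)}(D)+O(k/n)+(\ln K)/k.$$

Hence $\ln|B|\le nR^{(\infty)}(D)+O(\sqrt{n\ln n})$. ∎

### E. The second-order term

*Proof of Theorem 4.* Write $R=\widetilde R_1(D)$. For a law $\gamma$ on $\mathcal S$, let $\mathcal C(\gamma)$ and $\Phi^\gamma$ denote $\mathcal C_1$ and $\Phi_1$ with $\gamma$ in place of $\beta$. By (4) and (12), for $r>0$,

$$F(\gamma,r):=\max_{p\in\mathcal C(\gamma)}D_p(r)=\sup_{\lambda>0}\frac{\Phi^\gamma(\lambda)-r}\lambda.\tag{15}$$

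Because $0\le j_{Q,\lambda}/\lambda\le d^*$, the functions $D_p(r)$ and $F(\gamma,r)$ are Lipschitz in $p$ and $\gamma$. They are also convex in $r$ with values in $[0,d^*]$, and hence uniformly Lipschitz for $r\ge R/4$.

*Reduction to types.* Let $\delta_n(r)$ be the least worst-case expected distortion of a codebook of size at most $e^{nr}$. Let $\hat\beta$ be the type of $(V_1,\dots,V_n)$. We show that, uniformly for $r\ge R/2$,

$$\delta_n(r)=EF(\hat\beta,r)+O(\ln n/n).\tag{16}$$

Given a type $p$, round a channel attaining $D_p(r)$ to a joint type with first marginal $p$. This changes the distortion by $O(1/n)$ and the mutual information $I$ by $O(\ln n/n)$. A uniform word from the output type class has this joint type with a given $x$ of type $p$ with probability at least $(n+1)^{-|\mathcal X||\mathcal Y|}e^{-nI}$.

By random selection and a union bound, $e^{nr+O(\ln n)}$ words cover the type class of $p$ within distortion $D_p(r)+O(1/n)$. Take the union over $p$, and lower $r$ by $O(\ln n/n)$. The type of the output always lies in $\mathcal C(\hat\beta)$, so this proves the upper bound in (16).

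For the lower bound, the switcher computes $\hat\beta$ and a selection rule attaining $F(\hat\beta,r)$. It rounds the rule to a joint type of $(V,X)$ that has first marginal $\hat\beta$ and is supported on $\{x\in V\}$. The second marginal $p'$ moves by $O(1/n)$. The switcher then chooses $X^n$ uniformly among the strings having this joint type with $(V_1,\dots,V_n)$.

Given $\hat\beta$, the output is uniform on the type class of $p'$, by exchangeability. Its conditional entropy is thus at least $nH(p')-|\mathcal X|\ln(n+1)$. If $Y^n$ is a nearest codeword, then under this conditional law

$$\sum_tI(X_t;Y_t)\le nr+|\mathcal X|\ln(n+1).$$

By convexity, the conditional distortion is at least $D_{p'}(r+O(\ln n/n))$. The Lipschitz bounds complete the proof of (16).

*Expansion of $F$.* We use a Danskin-type envelope argument. Taking $Q$ uniform shows that

$$\Phi^\gamma(\lambda)\le\min\Big\{\lambda d^*,\ \ln|\mathcal Y|+\lambda\sum_V\gamma(V)\max_{x\in V}d_0(x)\Big\}.$$

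Since $R>0$ and $D>D_{\min}$, the set $\Lambda$ is a nonempty compact subset of $(0,\infty)$. Also $F(\beta,R)=D$, and the maximizers in (15) at $(\beta,R)$ are exactly $\Lambda$. For $(\gamma,r)$ near $(\beta,R)$, the same bound restricts the supremum in (15) to a fixed compact interval $J\subset(0,\infty)$.

We can write $\max_{x\in V}j_{Q,\lambda}(x)=-\ln m_V(Q)$, where $m_V$ is positive and concave. Let $\gamma$ have full support on $\mathcal S$. Two minimizers for $\Phi^\gamma(\lambda)$ must give the same value to every $m_V$, since otherwise their midpoint would be strictly better.

The optimal vector $g^\gamma_\lambda=(-\ln m_V)_{V\in\mathcal S}$ is therefore unique. It is continuous in $(\gamma,\lambda)$, because limits of minimizers are minimizers. Using each minimizer in the other problem gives

$$\langle\gamma-\beta,g^\gamma_\lambda\rangle\le\Phi^\gamma(\lambda)-\Phi^\beta(\lambda)\le\langle\gamma-\beta,g_\lambda\rangle.$$

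Thus $\Phi^\gamma(\lambda)=\Phi^\beta(\lambda)+\langle\gamma-\beta,g_\lambda\rangle+o(\|\gamma-\beta\|)$, uniformly on $J$. For $z_n\to z$ with $\beta+z_n/\sqrt n$ a probability vector,

$$\sqrt n\Big[F\Big(\beta+\frac{z_n}{\sqrt n},R+\frac a{\sqrt n}\Big)-D\Big]=\max_{\lambda\in J}\frac{\sqrt n\,[\Phi^\beta(\lambda)-\lambda D-R]+\langle z,g_\lambda\rangle-a}\lambda+o(1).$$

The bracket on the right is continuous, zero on $\Lambda$ and negative elsewhere. So the right side tends to $\max_{\lambda\in\Lambda}(\langle z,g_\lambda\rangle-a)/\lambda$.

*Conclusion.* The vector $\sqrt n(\hat\beta-\beta)$ converges in law to $\xi$ and has bounded second moments. As $F$ is Lipschitz, expectations converge, and (16) gives

$$\sqrt n\,[\delta_n(R+a/\sqrt n)-D]\to\Gamma(a).$$

The function $\Gamma$ is continuous and decreases strictly from $+\infty$ to $-\infty$. For large $n$, a codebook of size at most $e^{nR+a\sqrt n}$ can therefore achieve $D$ if $a>a^*$, and cannot if $a<a^*$.

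Finally, $\Gamma(0)$ is the expected maximum of the centered variables $\langle\xi,g_\lambda/\lambda\rangle$. It is nonnegative, and it vanishes exactly when these variables coincide almost surely. Since $\operatorname{Var}\langle\xi,g\rangle=\operatorname{Var}_\beta(g)$, this is the stated condition. ∎

### F. The lookahead example

*Proof of Theorem 5.* With full lookahead, erase each head closed by 3 with probability $1/2$, and keep all other letters. The output is IID with law $p$.

*The largest entropy rate.* Fix $1\le L<\infty$. Call a head *long* if it starts a run of at least $L$ bits. Long heads have density $\epsilon(1-\epsilon)^L$. They are exactly the heads whose closing mark the switcher cannot yet see.

Consider the strategy that treats the other heads as above and keeps a long head equal to 1 with probability $u$. Let $\nu\in\mathcal C^{(L)}$ be its output law. Given the positions and values of the marks, the output bits are independent. They are fair, except that a long head with closing mark $c$ has law $\pi_c$, where $\pi_2(1)=u/2$ and $\pi_3(1)=u$.

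Put $w(x,c)=-\ln(2\pi_c(x))$, so that $|w|\le\ln2$. Let $W(x^n)$ be the sum of $w(\text{head},\text{closing mark})$ over all runs of at least $L$ bits that have marks on both sides within $x^n$. At most two heads in the block are affected by letters outside it. Hence, uniformly in $x^n$,

$$-\ln\nu_n(x^n)=-\sum_t\ln p(x_t)+W(x^n)+O(1).\tag{17}$$

Let $X^n$ be the output of any strategy with lookahead $L$, and obtain $X'^n$ by restoring the erased marks one at a time. Each restoration raises the first term of (17) by $\ln((1-\epsilon)/\epsilon)\ge3\ln2$. It removes at most one term of $W$ and adds at most two, so it lowers $W$ by at most $3\ln2$. Therefore

$$H(X^n)\le E[-\ln\nu_n(X^n)]\le nH(p)+EW(X'^n)+O(1).$$

For the strategy defining $\nu$, both inequalities are equalities up to $O(1)$.

At a long head equal to 0 the switcher has no choice. At a long head equal to 1, the closing mark is 2 or 3 with probabilities $1/3$ and $2/3$, given $\mathcal G_t$. By (6), it is conditionally independent of the switcher's choice. The conditional mean of $w$ is

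$$-\tfrac13\ln(4u^3)\ \text{ if the head is kept},\qquad-\tfrac13\ln\big(4(2-u)(1-u)^2\big)\ \text{ if it is erased}.$$

These are equal by the choice of $u$. So the mean of $w$ at a long head is the same for all strategies, and under $\nu$ it is $-\kappa$. We conclude that

$$\max_{\mu\in\mathcal C^{(L)}}\bar H(\mu)=H(p)-\kappa\,\epsilon(1-\epsilon)^L.\tag{18}$$

For $D\le3/4$, Fano's inequality gives $R_\mu(D)\ge\bar H(\mu)-h(D)-D\ln3$. Also $R_\mu(D)\le\bar H(\mu)$. Theorem 1 and (18) now prove (9).

*Positive distortion.* Let $0<D<3\epsilon/2$, and let $N$ be the 4-ary symmetric channel with error probability $D$. This channel is invertible, and $p=qN$ for a strictly positive law $q$. Using $N$ as the backward channel attains Fano's bound, so

$$R_p(D)=H(p)-h(D)-D\ln3.$$

Its derivative at $D$ is $-\lambda_D$, where $\lambda_D=\ln(3(1-D)/D)$.

For each $\lambda$, convexity lets us choose a minimizer $Q$ for $\varphi_p(\lambda)$ with $Q(0)=Q(1)$ and $Q(2)=Q(3)$. We may assume $Q(0)\ge Q(2)$, since otherwise exchanging the two pairs does not increase the objective. Then $j_{Q,\lambda}$ is constant on each pair, and is no smaller on marks than on bits.

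Any output letter is a mark with probability at most $\epsilon$. Using $Q^{\otimes k}$, we get

$$\varphi_{\mu_k}(\lambda)\le\varphi_p(\lambda)\quad\text{for all }\mu\in\mathcal C^{(\infty)},\ k\ge1,\ \lambda\ge0.\tag{19}$$

So $R_\mu(D)\le R_p(D)$, which proves the equality in (8).

Now let $\mu$ attain $R^{(L)}(D)$ in Theorem 1. By (18), $H(\mu_k)<kH(p)$ for some $k$. Since $q$ is positive and $N$ is invertible, for small $\theta>0$ there is a law $Q$ on $\mathcal Y^k$ with

$$QN^{\otimes k}=(1-\theta)p^{\otimes k}+\theta\mu_k.$$

We have $j_{Q,\lambda_D}(x)=-\ln(QN^{\otimes k})(x)+k\ln(1-D)$ and $E_\mu[-\ln p(X_1)]\le H(p)$. Concavity of the logarithm gives

$$\varphi_{\mu_k}(\lambda_D)\le(1-\theta)H(p)+\frac\theta kH(\mu_k)+\ln(1-D)<H(p)+\ln(1-D)=R_p(D)+\lambda_DD.$$

For $\lambda\ne\lambda_D$, differentiability of $R_p$ at $D$ and (19) give $\varphi_{\mu_k}(\lambda)\le\varphi_p(\lambda)<R_p(D)+\lambda D$. The maximum in (4) is attained, so

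$$R^{(L)}(D)\le R_{\mu_k}(D)<R_p(D).\qquad∎$$

## VII. Conclusion

For stationary subsources on finite alphabets, the coder needs exactly the rate required by the hardest stationary process that the switcher can produce. Unlike in the memoryless game, each further step of lookahead can raise this rate. For finite-state subsources observed cleanly, the total value of the steps beyond $L$ is $O(1/L)$, and this order is tight in the worst case.

Two gaps remain. The tight example uses a different source for each $L$, so the rate of convergence for one fixed source is not determined here. We also do not know whether the factor $\sqrt{\ln n}$ in Theorem 3 is needed when there is memory.
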